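# Finite Critical-Value Capacity and O-minimality: the Role of the Dual Cone

Claude

*Autonomous unpublished manuscript*

Consider the minimization of a multilinear form whose arguments are unit vectors in given closed convex cones. The capacity of the tuple of cones is the supremum, over all forms, of the number of critical values. We prove that a family of cones that is stable under duality is definable in one o-minimal structure if and only if every finite tuple of its members has finite capacity. Duality cannot be dropped: we construct a cone $K\subseteq\mathbb R^3$, definable in no o-minimal structure, for which all tuples $(K,\dots,K)$ have finite capacity. This cone also yields an o-minimal weak structure that is contained in no o-minimal structure. Finally, the criterion fails if the order of the forms is bounded in advance.

*Keywords:* Multilinear form, convex cone, dual cone, critical-value capacity, o-minimal structure, Sard theorem.

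*2020 Mathematics Subject Classification:* 03C64, 15A18, 49J53, 90C26, 90C33.

## 1. Introduction

Let $\mathbf K=(K_1,\dots,K_r)$ be a tuple of nonzero closed convex cones $K_i\subseteq E_i=\mathbb R^{d_i}$, and let $\Omega(\mathbf K)$ be the set of all $x=(x_1,\dots,x_r)$ with $x_i\in K_i$ and $\|x_i\|=1$. For a multilinear form $\Phi:\Pi_{i=1}^rE_i\to\mathbb R$, consider the problem

$$\min\{\Phi(x):x\in\Omega(\mathbf K)\}.\tag{1}$$

Following Seeger [15], a point $x\in\Omega(\mathbf K)$ is *critical* if

$$y_i:=\nabla_i\Phi(x)-\Phi(x)\,x_i\in K_i^*\qquad\text{for } i=1,\dots,r,\tag{2}$$

where $K_i^*$ is the dual cone. The *multiplier* $y_i$ is automatically orthogonal to $x_i$. Local solutions of (1) are critical, cf. [15, Propositions 2.5 and 3.1]. We write $\mathrm{LCV}(\Phi,\mathbf K)$ for the set of values of $\Phi$ at its critical points, and we call

$$\mathfrak a(\mathbf K)=\sup_\Phi\ \operatorname{card}[\mathrm{LCV}(\Phi,\mathbf K)]$$

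the *critical-value capacity* of $\mathbf K$.

For $r=1$ the capacity was introduced in [15], where it is shown to be finite for polyhedral cones and revolution cones, and infinite for certain other cones. For $r=2$ a single form can have uncountably many critical values, cf. Iusem and Seeger [9]. This raises the question of which cones have finite capacity. We answer it when forms of all orders are considered and each cone is accompanied by its dual.

Recall that an *o-minimal structure* is a collection of subsets of the spaces $\mathbb R^n$ with three properties. It contains the algebraic sets. It is stable under finite unions, complements, Cartesian products and coordinate projections. Its members in $\mathbb R$ are finite unions of points and intervals. The members are called *definable*; see [4] for the basic theory. We call a family of sets *tame* if one o-minimal structure contains all of them.

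**Theorem 1.1.** *Let $\mathcal K$ be a family of nonzero closed convex cones such that $K^*\in\mathcal K$ whenever $K\in\mathcal K$ and $K^*\ne\{0\}$. Then the following conditions are equivalent:*

(a) *$\mathcal K$ is tame.*

(b) *$\mathfrak a(\mathbf K)<\infty$ for every finite tuple $\mathbf K$ of members of $\mathcal K$, repetitions being allowed.*

(c) *For every such tuple, the number of local minimal values of* (1) *is bounded independently of $\Phi$.*

In particular, a self-dual cone $K$ is tame if and only if $\mathfrak a(K,\dots,K)$ is finite in every order. Since $K^*$ already occurs in (2), one might expect the same to hold for every cone. Our second result shows that it does not. A closed convex cone is *proper* if it is pointed and has nonempty interior.

**Theorem 1.2.** *There is a proper cone $K\subseteq\mathbb R^3$ that is not tame and satisfies $\mathfrak a(K,\dots,K)<\infty$ for every number of factors.*

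Theorem 1.1 is proved in Section 2 and Theorem 1.2 in Section 3. Proposition 3.6 shows that forms of bounded order do not suffice in Theorem 1.1. We leave open whether (b) can be weakened to the finiteness of each set $\mathrm{LCV}(\Phi,\mathbf K)$, with no uniform bound.

### 1.1. On tameness and finiteness of critical values

That tameness implies finiteness of critical values is a known principle, cf. Bolte et al. [2]. For cone-constrained problems, Nishijima [13] recently obtained uniform bounds for symmetric matrices and for bilinear forms on definable cones. He also gave a cone whose symmetric spectra are finite but not uniformly so. The implication (a) ⇒ (b) is proved by the same argument. The new content of Theorem 1.1 is the converse: o-minimality is necessary for uniform finiteness in all orders.

The closest earlier result in that direction is the theorem of the complement of Wilkie [16], which builds on work of Charbonnel [3]. It states that a family of $C^\infty$ functions is tame if the sets it defines without quantifiers have uniformly finitely many connected components. The extensions in [6, 10] still require differentiability of arbitrarily high order, which a general convex cone does not provide. We keep the plan of [16], namely to add limits, enclose boundaries in thin sets, and then take complements. The thin sets are supplied here by the critical values of (1). Corollary 3.5 shows that bounds on connected components alone cannot give a theorem of the complement.

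The proof of Theorem 1.2 uses a transcendence condition of Le Gal [11], the differential method of Ax [1], and sparse sequences in the spirit of Friedman and Miller [7].

## 2. The case of a family stable under duality

We begin with the known half of the theory, in a form that is also needed in Section 3.

**Lemma 2.1.** *Let $Z$ be a set of pairs $(c,x)$ that is definable in an o-minimal structure. Suppose that, for each $c$, the fiber $Z_c$ consists of critical points of a form $\Phi_c$ on a tuple of cones $\mathbf K_c$. Then $\operatorname{card}[\Phi_c(Z_c)]$ is bounded independently of $c$.*

**Proof.** The fibers $Z_c$ have a bounded number of connected components. Two points of one component are joined in $Z_c$ by a continuous path $x(t)$ that is $C^1$ outside a finite set. Let $y_i(t)$ be the multipliers along the path. The function $s\mapsto\langle y_i(t),x_i(s)\rangle$ is nonnegative and vanishes at $s=t$, so $\langle y_i,\dot x_i\rangle=0$. Also $\langle x_i,\dot x_i\rangle=0$. Hence
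$$\tfrac{d}{dt}\Phi_c(x(t))=\sum_i\langle y_i+\Phi_c(x)x_i,\dot x_i\rangle=0,$$
and $\Phi_c$ is constant on each component. □

The dual of a definable cone is definable, so Lemma 2.1 gives (a) ⇒ (b). The implication (b) ⇒ (c) is clear. The rest of this section proves (c) ⇒ (a).

We first reduce to proper cones. Write $K=L+K^\flat$, where $L=K\cap(-K)$ and $K^\flat=K\cap L^\perp$. The cone $K^\flat$ is proper in its span, and $(K^*)^\flat$ is its dual in that span. If $K^\flat$ is definable, then so is $K$. Cones with $\dim K^\flat\le1$ are polyhedral and can be discarded.

Given a form on the spans of $K_1^\flat,\dots,K_r^\flat$, compose it with the orthogonal projectors onto these spans. Since projectors do not increase norms, a negative local minimal value on $(K_1^\flat,\dots,K_r^\flat)$ remains a local minimal value on $(K_1,\dots,K_r)$. We may therefore assume that $\mathcal K$ is stable under duality and satisfies:

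(H) *$\mathcal K$ is a nonempty family of proper cones of dimension at least two. For every tuple from $\mathcal K$, the number of negative local minimal values of* (1) *is bounded independently of $\Phi$.*

Stability under duality is not used before Section 2.3.

### 2.1. From polynomial equations to multilinear forms

A *format* $\varphi$ consists of cones $K_1,\dots,K_m\in\mathcal K$ and positive integers $n,p,d$. An *existential set* of format $\varphi$ is a set

$$X=\{z\in\mathbb R^n:\ P(z,w,v)=0\ \text{ for some } w\in\mathbb R^p,\ v\in\Pi_{j=1}^mK_j\},\tag{3}$$

where $P$ is a real polynomial of degree at most $d$. These sets form a class $\mathcal E_\varphi$.

Semialgebraic sets are existential. Existential sets are stable under finite unions, finite intersections, products, and polynomial images and preimages, as one sees by using products and sums of squares of polynomials. These operations hold *with control of formats*: the format of the result depends on the formats and degrees of the data, but not on any coefficients.

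For each $K\in\mathcal K$ fix $e_K\in\operatorname{int}K^*$. For $R\ge1$, let $X_R$ be obtained by adding to (3) the constraints $\|z\|_\infty\le R$, $\|w\|_\infty\le R$ and $\langle e_{K_j},v_j\rangle\le R$. The sets $X_R$ are compact, have a common format, and increase to $X$.

We write $x^\otimes=x_1\otimes\dots\otimes x_r$. Since the cones are pointed, the map $x\mapsto x^\otimes$ is injective on $\Omega(\mathbf K)$.

**Lemma 2.2.** *For each format $\varphi$ there are a tuple $\mathbf K$ from $\mathcal K$ and a linear form $\ell$, with $\ell(x^\otimes)>0$ on $\Omega(\mathbf K)$, that have the following property. For all $X\in\mathcal E_\varphi$ and $R\geq1$, there are linear maps $A$ and $G$ such that*

$$X_R=\{Gx^\otimes/\ell(x^\otimes):\ x\in\Omega(\mathbf K),\ Ax^\otimes=0\}.\tag{4}$$

**Proof.** The base $\{b\in K:\langle e_K,b\rangle=1\}$ of a cone $K\in\mathcal K$ is a compact convex set of positive dimension. Write $v_j=s_jb_j$, with $b_j$ in the base of $K_j$ and $0\le s_j\le R$. Each $s_j$, and each coordinate of $z$ and $w$, ranges over a compact interval. Such an interval is an affine image of the base of one fixed member of $\mathcal K$. Thus $X_R$ is an affine image of the zero set of a polynomial of degree at most $2d$ on a product of bases.

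Take $2d$ copies of each base, require the copies of each variable to be equal, and distribute the factors of each monomial among different copies. The equations and the affine map are now affine in each variable $b_i$ separately. Multiplying each monomial by $\langle e_{K_i},b_i\rangle$ for every absent variable $b_i$ makes them multilinear. Finally, substitute $b_i=x_i/\langle e_{K_i},x_i\rangle$ and put $\ell(x^\otimes)=\prod_i\langle e_{K_i},x_i\rangle$. □

For a linear map $A$ with $\|A\|\le1$, define a form of order $2r$ by

$$\Phi_A(x,x')=\langle Ax^\otimes,Ax'^\otimes\rangle-\langle x^\otimes,x'^\otimes\rangle .$$

The eigenvalues of $I-A^\top A$ lie in $[0,1]$. Hence, on $\Omega(\mathbf K,\mathbf K)$,

$$\Phi_A\ge-1,\quad\text{with equality if and only if } x=x' \text{ and } Ax^\otimes=0.\tag{5}$$

**Proposition 2.3.** *Under* (H), *the number of connected components of $X\in\mathcal E_\varphi$ is bounded in terms of $\varphi$.*

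**Proof.** A bound on the number of components passes to continuous images and to increasing unions. By (4) and (5), after scaling $A$, it suffices to bound the number of components of $Z=\{\Phi_A=-1\}\subseteq\Omega(\mathbf K,\mathbf K)$.

Suppose that $Z$ has at least $N$ components. Split $Z$ into $N$ nonempty compact sets, and choose pairwise disjoint compact neighborhoods $U_1,\dots,U_N$ of them in $\Omega(\mathbf K,\mathbf K)$. Put $m_j(\Psi)=\min_{U_j}\Psi$. On the relative boundary of $U_j$ we have $\Phi_A>-1$. So, for all forms $\Psi$ near $\Phi_A$, each $m_j(\Psi)$ is a negative local minimal value.

The function $m_j$ is concave, hence differentiable almost everywhere. Where its gradient exists, it equals $\xi^\otimes$ for any minimizer $\xi\in U_j$. For $i\ne j$, the gradients of $m_i$ and $m_j$ therefore differ almost everywhere, and the closed set $\{m_i=m_j\}$ has empty interior. Thus some $\Psi$ near $\Phi_A$ has $N$ distinct negative local minimal values, and (H) bounds $N$. □

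### 2.2. Passing to limits

Let $\mathcal H_\varphi$ be the closure, in the Hausdorff metric, of the class of compact members of $\mathcal E_\varphi$. The empty set is treated as an isolated point. Let $\mathcal D_\varphi$ be the class of unions of increasing sequences in $\mathcal H_\varphi$, and let $\mathcal D=\bigcup_\varphi\mathcal D_\varphi$. The class $\mathcal D$ contains all existential sets, and in particular the members of $\mathcal K$. We shall prove that it is an o-minimal structure.

**Lemma 2.4.** *The class $\mathcal D$ is stable, with control of formats, under finite unions, finite intersections, products, and polynomial images and preimages. The number of components of a member of $\mathcal D_\varphi$ is bounded in terms of $\varphi$.*

**Proof.** Unions, products and polynomial images commute with Hausdorff limits. Suppose that $X_k\to C$ and $X_k'\to C'$, and let $\eta_k$ be the sum of the two Hausdorff distances. Then
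$$X_k\cap(X_k'+\eta_k\mathbb B)\to C\cap C',$$
where $\mathbb B$ is the closed unit ball. This settles intersections of Hausdorff limits.

All four operations commute with increasing unions. A preimage is obtained from a product, an intersection with a graph, and a projection. Finally, the bound of Proposition 2.3 passes to Hausdorff limits of compact sets and to increasing unions. □

Call a member of $\mathcal D$ *thin* if it has empty interior. We write $\liminf D_k=\{z:\operatorname{dist}(z,D_k)\to0\}$. The counting argument below goes back to Vitushkin, cf. [17].

**Lemma 2.5.** *Let $D_k\in\mathcal D_\varphi$ be thin for all $k$. Then $\liminf D_k$ is contained in a thin set whose format depends only on $\varphi$. In particular, thin sets are nowhere dense.*

**Proof.** Choose $C_k\subseteq D_k$ in $\mathcal H_\varphi$ such that each point of $D_k\cap k\mathbb B$ is within $1/k$ of $C_k$. Pass to a subsequence along which $C_k\cap R\mathbb B$ converges to a set $B_R$ for every positive integer $R$. The union $B=\bigcup_RB_R$ belongs to $\mathcal D$, has controlled format, and contains $\liminf D_k$. By Lemma 2.4, there is $\gamma$ such that the intersection of any $C_k$ with any affine subspace has at most $\gamma$ components.

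Suppose that $B\subseteq\mathbb R^n$ contains a cube, and divide it into $N^n$ equal cubes. For large $k$, the set $C_k$ meets the interior of each of them. Since $C_k$ is closed and has empty interior, a small translation of the grid preserves this property and moves all vertices off $C_k$.

In each small cube choose a face of least dimension that meets $C_k$. This face has positive dimension, and its relative boundary misses $C_k$. It therefore contains a component of the intersection of $C_k$ with its affine hull. So at most $\gamma$ chosen faces have the same affine hull.

There are at most $2^n(N+1)^{n-1}$ such hulls, and a face belongs to at most $2^n$ cubes. Hence $N^n\le4^n\gamma(N+1)^{n-1}$, which is false for large $N$. Thus $B$ is thin. The last assertion follows by taking a constant sequence. □

### 2.3. Boundaries and complements

From now on we use that $\mathcal K$ is stable under duality.

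**Proposition 2.6.** *The boundary of every member of $\mathcal D$ is contained in a thin set.*

**Proof.** *Step 1: Critical values form a thin set.* For any tuple $\mathbf K$ from $\mathcal K$, let

$$\Gamma(\mathbf K)=\{(\Psi,\sigma):\sigma\in\mathrm{LCV}(\Psi,\mathbf K)\}.$$

This set is closed. By (2) it is existential, because the cones $K_i^*$ belong to $\mathcal K$. We claim that it has Lebesgue measure zero.

Identify forms with tensors. If $x$ is critical for $\Psi$, with value $\sigma$ and multipliers $y_i$, then
$$\Psi=\sigma x^\otimes+\sum_{i}x_1\otimes\dots\otimes y_i\otimes\dots\otimes x_r+\Psi' .$$
Here $\Psi'$ is orthogonal to $x^\otimes$ and to the spaces $x_1\otimes\dots\otimes x_i^\perp\otimes\dots\otimes x_r$. Thus $\Psi'$ lies in a subspace of codimension $1+\sum_i(d_i-1)$ that depends smoothly on $x$.

Let $P_i$ be the metric projection onto $K_i$, and put $u_i=x_i-y_i$. By Moreau's decomposition, $x_i=P_iu_i$ and $y_i=P_iu_i-u_i$, so both are Lipschitz functions of $u_i$. The point $u_i$ lies in $\{u:\|P_iu\|=1\}$. This set is a $C^1$ hypersurface, since $\frac12\|P_iu\|^2$ has gradient $P_iu$.

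The parameters $\sigma,u_1,\dots,u_r,\Psi'$ have total dimension $D=\prod_id_i$. Hence $\Gamma(\mathbf K)\subseteq\mathbb R^{D+1}$ is covered by countably many Lipschitz images of subsets of $\mathbb R^D$. This proves the claim.

*Step 2: The sets $X_R$.* Let $X\in\mathcal E_\varphi$, and take the representation (4). For $z\in\mathbb R^n$ define
$$A_z\theta=\eta\,(A\theta,\ G\theta-\ell(\theta)z),$$
where $\eta>0$ is so small that $\|A_z\|\le1$ when $\|z\|_\infty\le R+1$. For these $z$, formula (5) gives $\min\Phi_{A_z}\ge-1$, with equality exactly when $z\in X_R$.

By Step 1 and Fubini's theorem, the existential set
$$T(\Psi,\sigma)=\{z:(\Phi_{A_z}+\Psi,\sigma)\in\Gamma(\mathbf K,\mathbf K)\}$$
is thin for almost all $(\Psi,\sigma)$. Its format depends only on $\varphi$. Choose such pairs $(\Psi_k,\sigma_k)$ with $\|\Psi_k\|<\sigma_k+1\to0$.

Let $z\in\partial X_R$, and let $z'\notin X_R$ be close to $z$. For large $k$,
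$$\min(\Phi_{A_z}+\Psi_k)<\sigma_k<\min(\Phi_{A_{z'}}+\Psi_k).$$
By continuity, the minimum equals $\sigma_k$ at some point of the segment $[z,z']$. A minimal value is a critical value, so this point belongs to $T(\Psi_k,\sigma_k)$. Since $z'$ can be taken arbitrarily close to $z$, we get $\partial X_R\subseteq\liminf T(\Psi_k,\sigma_k)$. By Lemma 2.5, $\partial X_R$ lies in a thin set whose format depends only on $\varphi$.

*Step 3: Limits.* Suppose that $Y$ is the increasing union of sets $Y_k$, or the Hausdorff limit of compact sets $Y_k$. An open ball centered on $\partial Y$ meets both $Y_k$ and its complement for large $k$. Hence $\partial Y\subseteq\liminf\partial Y_k$. Three applications of Lemma 2.5 now lead from the sets $X_R$ to $\mathcal E_\varphi$, then to $\mathcal H_\varphi$, and then to $\mathcal D_\varphi$. □

**Proposition 2.7.** *The class $\mathcal D$ is stable under complements.*

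**Proof.** We prove two statements together by induction on $n$.

($\mathrm C_n$) If $D\subseteq\mathbb R^n$ belongs to $\mathcal D$, then so does $\mathbb R^n\setminus D$.

($\mathrm I_n$) A thin subset of $\mathbb R^n$ is a finite union of members of $\mathcal D$, on each of which the deletion of some coordinate is injective.

Both hold for $n=1$, because members of $\mathcal D$ have finitely many components. Assume them for $n$, and let $B\subseteq\mathbb R^n\times\mathbb R$ be thin. Its fibers $B_u\subseteq\mathbb R$ have at most $\gamma$ components, for some $\gamma$. The sets $Q_k=\{u:\operatorname{card}B_u\ge k\}$ belong to $\mathcal D$ by Lemma 2.4.

If $u\in Q_{\gamma+1}$, then $B_u$ contains an interval with rational endpoints. Since $B$ is nowhere dense, Baire's theorem shows that $Q_{\gamma+1}$ is thin. By ($\mathrm I_n$), the set $Q_{\gamma+1}\times\mathbb R$ is a finite union of cylinders in $\mathcal D$, on each of which the deletion of some coordinate is injective.

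For $0\le k\le\gamma$, the set $Q_k\setminus Q_{k+1}$ belongs to $\mathcal D$ by ($\mathrm C_n$). The points $t_1<\dots<t_k$ of $B_u$ divide the cylinder over this set into $k$ graphs and $k+1$ open bands. These belong to $\mathcal D$ by Lemma 2.4. The set $B$ is covered by the graphs and by the cylinders of the previous paragraph, which proves ($\mathrm I_{n+1}$).

Now let $D\subseteq\mathbb R^{n+1}$ belong to $\mathcal D$, and apply this construction to a thin set $B\supseteq\partial D$. Let $Y$ be one of the resulting cylinders, graphs or bands. There is a deletion of a coordinate $\rho:\mathbb R^{n+1}\to\mathbb R^n$ such that $D\cap Y$ is a union of fibers of $\rho|_Y$. For cylinders and graphs, this follows from injectivity. For bands, it holds because each vertical fiber is an interval that misses $\partial D$. Hence, by ($\mathrm C_n$),
$$Y\setminus D=Y\cap\rho^{-1}\big(\mathbb R^n\setminus\rho(D\cap Y)\big)\in\mathcal D .$$
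The finitely many sets $Y$ cover $\mathbb R^{n+1}$, so ($\mathrm C_{n+1}$) follows. □

By Lemma 2.4 and Proposition 2.7, $\mathcal D$ is an o-minimal structure containing $\mathcal K$. This completes the proof of Theorem 1.1.

## 3. The case of a single cone

For a continuous convex function $g:[0,1]\to\mathbb R$, consider the proper cone

$$K(g)=\{\lambda(t,h,1):\ \lambda\ge0,\ 0\le t\le1,\ g(t)\le h\le1+\max g\}.$$

We shall take a sufficiently transcendental convex arc and replace a sparse sequence of very short subarcs by their chords. Informally, a form can detect many chords only by cancelling the arc against itself. Such a cancellation needs multipliers of opposite signs, and copies of one cone provide only one sign.

In Sections 3.1 and 3.2, "definable" refers to the o-minimal structure $\mathbb R_{\rm an}$ of globally subanalytic sets. We use definable choice [4] and the following Puiseux theorem with a parameter, cf. Pawłucki [14] or the preparation theorem in [12].

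(P) *Let $J$ be an open interval and let $\psi:J\times\,]0,\varepsilon_0[\,\to\mathbb R$ be definable. After shrinking $J$ and $\varepsilon_0$, there are integers $q\ge1$ and $m\ge0$ such that $s^m\psi(a,s^q)$ extends analytically to a neighborhood of $J\times\{0\}$.*

In particular, a positive definable function of one variable is asymptotic at $0^+$ to a multiple of a rational power.

### 3.1. A transcendental arc

The first lemma is an analytic version of the genericity statement in [11].

**Lemma 3.1.** *There is an entire function $f$, real on $\mathbb R$ and with $f''>0$ on $[0,1]$, such that*

$$\operatorname{trdeg}_{\mathbb Q}\{t_i,\ f^{(l)}(t_i):1\le i\le n,\ 0\le l\le m\}\ \ge\ n(m+1)\tag{6}$$

*for all $n\ge1$, $m\ge0$ and all distinct real numbers $t_1,\dots,t_n$.*

**Proof.** We work in the Fréchet space of entire functions that are real on $\mathbb R$. Let $jf(t)\in\mathbb R^{n(m+2)}$ be the list of numbers in (6). If (6) fails, then $jf(t)$ lies in a real algebraic set $Y$, defined over $\mathbb Q$, with $\dim Y<n(m+1)$.

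Fix such a set $Y$ and a compact set $Q$ of $n$-tuples with distinct entries. The condition $jf(Q)\cap Y=\emptyset$ is open in $f$. It is also dense. Indeed, by Hermite interpolation, a point of $Y$ with distinct $t_i$ equals $j(f+p)(t)$ for exactly one polynomial $p$ of degree less than $n(m+1)$. This polynomial depends smoothly on the point, so the polynomials obtained in this way form a null set.

Countably many choices of $n,m,Y,Q$ suffice. By Baire's theorem, (6) holds on a dense set of functions. This set meets the nonempty open set on which $f''>0$ on $[0,1]$. □

Fix such a function $f$. For an open interval $J$, let $\mathcal O$ be the ring of real analytic functions on $J$, and let $\mathcal M$ be its field of fractions. For $u\in\mathcal O$ and an $\mathbb R$-linear derivation $\delta$ of $\mathcal M$, put

$$\theta_\delta(u)=\delta(f\circ u)-(f'\circ u)\,\delta u .$$

Derivations are meant in the algebraic sense, so they need not obey the chain rule for $f$.

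**Lemma 3.2.** *Let $u_1,\dots,u_n\in\mathcal O$ be distinct and nonconstant, and let $\mu_1,\dots,\mu_n\in\mathcal M$. If $\sum_i\mu_i\theta_\delta(u_i)=0$ for every $\mathbb R$-linear derivation $\delta$ of $\mathcal M$, then all $\mu_i$ vanish.*

**Proof.** In the $\mathcal M$-vector space of Kähler differentials of $\mathcal M$ over $\mathbb Q$, put
$$\theta_i^l=d(f^{(l)}\circ u_i)-(f^{(l+1)}\circ u_i)\,du_i .$$
The derivations $\delta$ correspond to the linear functionals that vanish on all $dc$ with $c\in\mathbb R$. So the hypothesis says that $\sum_i\mu_i\theta_i^0$ lies in the span $U$ of $dc_1,\dots,dc_p$, for some real numbers $c_1,\dots,c_p$.

As in [1], consider the Lie derivative $\mathcal L$, the additive map given by $\mathcal L(v\,dw)=v'\,dw+v\,d(w')$. It preserves $U$, and a direct computation gives $\mathcal L\theta_i^l=u_i'\,\theta_i^{l+1}$.

Suppose that $\mu_1\ne0$. Since $u_1'\neq0$, induction on $l$ yields
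$$\theta_1^l\in U+\operatorname{span}\{\theta_i^{k}:i\ge2,\ k\le l\}.$$
Hence the differentials of the functions $u_i$ and $f^{(l)}\circ u_i$, with $l\le m$, span a space of dimension at most $p+n+(n-1)(m+1)$. This dimension is the transcendence degree of these functions over $\mathbb Q$.

Evaluate the functions at a point of $J$ where the $u_i$ take distinct values. Evaluation does not increase the transcendence degree, so (6) gives $m+1\le p+n$. This is false for large $m$. □

### 3.2. Counting critical values

Fix an order $r$, and let $L\ge1$ bound $|f'|$ and $|f''|$ on $[0,1]$. A *parameter* is a list $c=(\Phi,F_1,\dots,F_r)$, where $\Phi$ is an $r$-linear form on $\mathbb R^3$ and the $F_i$ are linear subspaces of $\mathbb R^3$, represented by their orthogonal projectors.

Given unit vectors $x_1,\dots,x_r$, define $y_i$ by the formula in (2). We shall consider representations

$$x_i=\lambda_i(t_i,h_i,1),\qquad y_i=\nu_i(-\xi_i,\,1,\,\xi_it_i-h_i),\qquad\lambda_i,\nu_i>0.\tag{7}$$

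For $a\in[0,1]$ and $\varepsilon>0$, we distinguish three types of indices $i$:

(F) $x_i\in F_i$ and $y_i\perp F_i$.

(A) Formula (7) holds with $t_i\in[0,1]$, $h_i=f(t_i)$ and $\xi_i=f'(t_i)$.

(N) Formula (7) holds with $\|(t_i,h_i,\xi_i)-(a,f(a),f'(a))\|_\infty\le L\varepsilon$.

Let $V(c,\varepsilon)$ be the set of $a\in[0,1]$ for which there are unit vectors $x_1,\dots,x_r$ such that each index has one of these types and at least one index has type (N). These sets form a definable family. The essential point of the next lemma is its uniformity in $c$.

**Lemma 3.3.** *There is $\kappa>0$ such that, for all sufficiently small $\varepsilon>0$, no set $V(c,\varepsilon)$ contains an interval of length greater than $\varepsilon^\kappa$.*

**Proof.** Let $\rho(\varepsilon)$ be the supremum, over all $c$, of the lengths of the intervals contained in $V(c,\varepsilon)$. This function is definable, so it suffices to show that $\rho(\varepsilon)\to0$. Suppose that this fails.

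*Step 1: Expansions.* There is an open interval $J$ that is contained in some $V(c,\varepsilon)$ for arbitrarily small $\varepsilon$. By o-minimality, this then holds for all small $\varepsilon$. Choose definably a parameter $c(\varepsilon)$ with $J\subseteq V(c(\varepsilon),\varepsilon)$. Then choose the vectors $x_i$, the types, and the numbers in (7) as definable functions of $(a,\varepsilon)$.

Shrink $J$ and the range of $\varepsilon$ so that the types are constant and (P) applies to all these functions, with a common substitution $\varepsilon=s^q$. They become Laurent series in $s$ with coefficients in $\mathcal O$, and so does $\sigma=\Phi(x)$. The entries of $c$ do not depend on $a$, so they belong to $\mathbb R((s))$.

*Step 2: Applying a derivation.* Let $\delta$ be an $\mathbb R$-linear derivation of $\mathcal M$, and apply it coefficientwise. This gives a derivation of $\mathcal M((s))$ that annihilates $\mathbb R((s))$, and hence the entries of $c$. From $\|x_i\|^2=1$ we get $\langle x_i,\delta x_i\rangle=0$. Therefore

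$$\delta\sigma=\sum_i\langle\nabla_i\Phi(x),\delta x_i\rangle=\sum_i\langle y_i,\delta x_i\rangle.\tag{8}$$

For an index of type (F), the projector onto $F_i$ fixes $\delta x_i$ and annihilates $y_i$. So the corresponding term of (8) vanishes. For the other indices, (7) gives
$$\langle y_i,\delta x_i\rangle=\lambda_i\nu_i\,(\delta h_i-\xi_i\,\delta t_i).$$
Since $t_i$ is bounded, we can write $t_i=u_i+w_i$ with $u_i\in\mathcal O$ and $w_i\in s\,\mathcal O[[s]]$. For an index of type (A), Taylor's formula yields
$$\delta h_i-\xi_i\,\delta t_i=\sum_{l\ge0}\big[\delta(f^{(l)}\circ u_i)-(f^{(l+1)}\circ u_i)\,\delta u_i\big]\frac{w_i^l}{l!}.$$
This is exactly zero if $u_i$ is constant, and it equals $\theta_\delta(u_i)+O(s)$ in general.

For an index of type (N), the constant terms of $t_i,h_i,\xi_i$ are $a,f(a),f'(a)$. Thus $u_i(a)=a$, and again $\delta h_i-\xi_i\,\delta t_i=\theta_\delta(u_i)+O(s)$.

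*Step 3: Positivity.* Let $I$ be the set of indices of type (A) or (N) for which $u_i$ is nonconstant. It is nonempty, because some index has type (N). For $i\in I$ write $\lambda_i\nu_i=s^{m_i}(\mu_i+O(s))$ with $\mu_i\in\mathcal O\setminus\{0\}$. Since $\lambda_i\nu_i>0$, we have $\mu_i\ge0$ on $J$.

Let $m=\min_{i\in I}m_i$, and let $\sigma_m$ be the coefficient of $s^m$ in $\sigma$. Comparing coefficients in (8), we obtain
$$\delta\sigma_m=\sum_{i\in I,\ m_i=m}\mu_i\,\theta_\delta(u_i)\qquad\text{for every }\delta.$$
For $\delta=d/da$ the right-hand side vanishes, so $\sigma_m$ is constant. Consequently the left-hand side vanishes for every $\delta$.

Now collect the terms with the same function $u_i$. The resulting coefficients are nonzero, because they are sums of nonzero nonnegative functions. This contradicts Lemma 3.2. □

For an integer $p\ge2$, put
$$H_p^n=\{z\in\mathbb R^n:\ 0<z_1\le1/p,\ \ 0<z_{j+1}\le z_j^{\,p}\ \text{ for } j<n\}.$$

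**Lemma 3.4.** *A definable set $W\subseteq\mathbb R^n$ with empty interior is disjoint from $H_p^n$ for all large $p$.*

**Proof.** For $n=1$ the set $W$ is finite. Let $n>1$, and define
$$\psi(z')=\inf\big(\{1\}\cup\{t>0:(z',t)\in W\}\big),\qquad z'\in\mathbb R^{n-1}.$$
Outside a definable set with empty interior, the fiber of $W$ is finite and $\psi$ is positive and continuous. By induction, $\psi$ is positive and continuous on some $H_{p_0}^{n-1}$.

For small $s>0$, the set $\{z'\in H_{p_0}^{n-1}:z_{n-1}=s\}$ is nonempty and compact. The minimum of $\psi$ on it is a positive definable function of $s$. So there is $q$ such that this minimum exceeds $s^q$ for small $s$. For large $p$, every $z=(z',z_n)\in H_p^n$ then satisfies $0<z_n<\psi(z')$, and hence $z\notin W$. □

**Proof of Theorem 1.2.** Put
$$\tau_j=2^{-j!},\qquad a_k=\tau_{2k},\qquad\varepsilon_k=\tau_{2k+1},\qquad I_k=[a_k,a_k+\varepsilon_k]\qquad(k\ge1).$$
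The intervals $I_k\subseteq\,]0,1[$ are pairwise disjoint. Let $g$ be the convex function obtained from $f|_{[0,1]}$ by replacing its graph over each $I_k$ by the chord, and let $K=K(g)$.

The points of $]0,1[$ at which $g$ is not differentiable form an infinite discrete set, so $K$ is not tame. Fix $r$, and suppose that $\mathfrak a(K,\dots,K)=\infty$ with $r$ factors.

*Step 1: Classifying the indices.* Let $x$ be a critical point of a form $\Phi$. The multiplier $y_i$ is orthogonal to the span of the smallest face of $K$ containing $x_i$.

Suppose first that $y_i=0$, or that $x_i$ lies on one of the three flat sides $t=0$, $t=1$, $h=1+\max g$. Then (F) holds with one of eight fixed subspaces: $\mathbb R^3$, three planes, or four lines.

In all other cases, (7) holds with $0<t_i<1$, $h_i=g(t_i)$ and $\xi_i\in\partial g(t_i)$. If $t_i$ lies in no $I_k$, then (A) holds. If $t_i\in I_k$, we say that the index $i$ *uses chord* $k$. Such an index admits two descriptions:

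- It satisfies (N) with $(a,\varepsilon)=(a_k,\varepsilon_k)$.
- It satisfies (F), where $F_i$ is the plane spanned by the chord or the line spanned by one of its endpoints. These three subspaces are definable functions of $(a_k,\varepsilon_k)$.

Let $S(x)$ be the set of chords used by $x$. It has at most $r$ elements.

*Step 2: Many different sets $S(x)$ occur.* Fix $S$. A critical point with $S(x)=S$ is also critical for a tuple each of whose entries is $K(f)$ or one of at most $8+3r$ subspaces determined by $S$. By Lemma 2.1, the capacities of all $r$-tuples made of $K(f)$ and nonzero subspaces have a common bound $\beta$. So the critical points with $S(x)=S$ give at most $\beta(9+3r)^r$ values.

It follows that the number of distinct sets $S(x)$ is unbounded as $\Phi$ varies.

*Step 3: A sunflower.* The sunflower lemma [5] says that a sufficiently large family of sets of size at most $r$ contains any prescribed number of members whose pairwise intersections all coincide.

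Put $N=3^r+2r+1$, and let $k_0$ be a large integer. Apply the lemma to obtain $N+k_0+1$ sets, and discard those whose part outside the common intersection is empty or meets $\{1,\dots,k_0\}$. We obtain one form $\Phi$ and critical points $x^1,\dots,x^N$ of it such that
$$S(x^l)=S_0\cup P_l .$$
Here $S_0,P_1,\dots,P_N$ are pairwise disjoint, and each $P_l$ is a nonempty set of integers greater than $k_0$.

Pick $k_l\in P_l$. In $x^l$, describe the indices that use chord $k_l$ by (N), and all other indices by (F) or (A). This shows that $a_{k_l}\in V(c_l,\varepsilon_{k_l})$. The parameter $c_l$ consists of $\Phi$ and of subspaces that are either fixed or attached to chords in $S(x^l)\setminus\{k_l\}$. For large $k_0$, Lemma 3.3 provides numbers $b_l$ such that

$$b_l\in\partial V(c_l,\varepsilon_{k_l})\qquad(l=1,\dots,N)\tag{9}$$

and $|b_l-a_{k_l}|\le\varepsilon_{k_l}^\kappa\le a_{k_l}/2$.

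*Step 4: A dimension count.* List the numbers $a_k,\varepsilon_k$ with $k\in P_1\cup\dots\cup P_N$ in decreasing order, and replace each $a_{k_l}$ by $b_l$. Call the resulting vector $z\in\mathbb R^n$, where $n\le2rN$.

Now regard as variables the entries of $z$, the form $\Phi$, and the data $(a_k,\varepsilon_k)$ of the chords in $S_0$. The data of a chord range over $\{a>0,\ \varepsilon>0,\ a+\varepsilon<1\}$. Let $W$ be the definable set of vectors $z$ for which (9) holds with some form and some data for the chords in $S_0$.

The set $W$ depends only on the combinatorial pattern, namely the sizes of $S_0,P_1,\dots,P_N$, the order of the chords, the positions of the $k_l$, and the assignment of subspaces to indices. So $W$ belongs to a finite list that does not depend on $k_0$.

No parameter $c_l$ involves $b_1,\dots,b_N$, because the sets $P_l$ are disjoint from each other and from $S_0$. Moreover, each boundary in (9) is finite. Hence, when the other entries of $z$ are fixed, $(b_1,\dots,b_N)$ ranges over a set of dimension at most $3^r+2r<N$. Thus $W$ has empty interior. By Lemma 3.4, there is $p$, independent of $k_0$, such that $W\cap H_p^n=\emptyset$.

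On the other hand, the entries of our particular vector $z\in W$ are within a factor $2$ of numbers $\tau_{j_1},\dots,\tau_{j_n}$ with $2k_0<j_1<\dots<j_n$. Since $\tau_{j+1}=\tau_j^{\,j+1}$, we have $z\in H_p^n$ when $k_0$ is large. This contradiction proves the theorem. □

An *o-minimal weak structure*, in the sense of [16], is a class of sets that contains the semialgebraic sets and is stable under finite intersections, products and linear bijections. In addition, each member must be a projection of a closed member, and its affine sections must have a bounded number of components.

**Corollary 3.5.** *There is an o-minimal weak structure that is contained in no o-minimal structure.*

**Proof.** Let $K$ be the cone of Theorem 1.2. The family $\{K\}$ satisfies (H). Consider its existential sets (3). They have the required stability properties, and each is a projection of a closed existential set. The affine sections of one such set have a common format. So Proposition 2.3, which does not use duality, bounds their numbers of components. This weak structure contains $K$, which is not tame. □

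### 3.3. Forms of bounded order

**Proposition 3.6.** *For each $r\ge1$ there is a proper cone $K\subseteq\mathbb R^3$ that is not tame, although every tuple of length at most $r$ with entries in $\{K,K^*\}$ has finite capacity.*

**Proof.** We use the following theorem of Grigoriev [8] and Le Gal [11]. For $\psi$ in a residual subset $\mathcal G$ of the Baire space $C^\infty(\mathbb R)$, with the Whitney topology, the graph of $\psi|_{[0,1]}$ is tame.

Let $\omega(t)=e^{-1/t^2}\sin(1/t)$, with $\omega(0)=0$. Put $\eta=1/(4r)$ and $c_j=(4j-3)\eta$. Choose a smooth function $\chi$ that equals $1$ on $[0,\eta]$ and has support in $]-\eta,2\eta[$. For $1\le j\le r$ define
$$(T_j\psi)(t)=\psi(t)+\chi(t-c_j)\Big[\omega(t-c_j)+\sum_{i\ne j}\psi(t-c_j+c_i)\Big].$$
The translated supports are disjoint, so $T_j$ is a homeomorphism, whose inverse is obtained by changing the sign of $\chi$. Choose $\psi$ such that $\psi,T_1\psi,\dots,T_r\psi\in\mathcal G$.

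On $[0,\eta]$ put $f_j(t)=\psi(t+c_j)$ and $f_0=\omega+f_1+\dots+f_r$. The function $\psi$ defines $f_1,\dots,f_r$, and $T_j\psi$ defines all $f_i$ with $i\ne j$. So any $r$ of the functions $f_0,\dots,f_r$ form a tame family. The whole family is not tame, because it defines the zero set of $\omega$ on $[0,\eta]$.

Place a translate of $f_j$ on $[2j\eta,(2j+1)\eta]$ for $0\le j\le r$. Fill the remaining intervals of $[0,1]$ with polynomials so as to obtain a $C^2$ function. Adding a large multiple of $t^2$ gives a convex function $g$. The cone $K=K(g)$ defines every $f_j$, so it is not tame.

Let $\mathcal N=\{(u,v)\in K\times K^*:u\perp v\}$. For $u=\lambda(t,h,1)\neq0$, the condition $(u,v)\in\mathcal N$ is semialgebraic in $u$, $v$, $g(t)$ and $g'(t)$. For $u=0$, note that the vectors $v\in K^*$ are exactly the sums $v'+(0,0,\alpha)$ with $\alpha\ge0$ and $(u',v')\in\mathcal N$ for some $u'\ne0$. Hence $\mathcal N=\mathcal N_0\cup\dots\cup\mathcal N_r$, where $\mathcal N_j$ is definable from $f_j$ alone.

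For a tuple with entries in $\{K,K^*\}$, criticality requires $(x_i,y_i)\in\mathcal N$ or $(y_i,x_i)\in\mathcal N$, according to the $i$-th entry. If the length is at most $r$, the set of critical pairs $(\Phi,x)$ is therefore a finite union of sets, each definable from at most $r$ of the functions $f_j$. Lemma 2.1 applies to each of these sets. □
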